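# SCALE AS STEP SIZE: A SHORT PROOF OF THE LATER-LOOP GRADIENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a looped language model with normalized readouts, the loss can reach the scale of a hidden state only through later loops. Anonymous (2026) proved that this gradient is at most of order $1/s_k$ over a fixed horizon, where $s_k$ is the scale at loop $k$. The result assumes a single-token pre-norm loop with exact normalization, a bounded Lipschitz residual update, bounded loss derivatives, and nondecreasing scale. Its proof solves two coupled recurrences by a simultaneous induction. We give a shorter proof under the same assumptions. Rescaling the state has the same effect on every later loss as changing the step size of the loop, so one triangle inequality and a geometric sum suffice. The resulting bound is stronger, because the term of the exponent that is quadratic in the horizon disappears.

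## 1 INTRODUCTION

Looped language models gain depth by running one block several times (Dehghani et al., 2019; Geiping et al., 2025). When each prediction is read from a normalized copy of the hidden state, the loss at a given loop is unaffected by the magnitude of that loop's state. Anonymous (2026) calls the mismatch between this readout and the unnormalized recurrence the *readout blind spot*. Subsequent loops do receive the magnitude, which leaves a quantitative question: *how strongly can a loss $t$ loops ahead depend on the present scale?*

The main theoretical result of that paper, its Proposition 3, gives an answer for a single token with exact normalization and nondecreasing scale. If the residual update is bounded by $B$ and is $L_b$-Lipschitz, and the derivative of the loss in the normalized state is bounded by $G$, then

$$\left|\frac{\partial \mathcal L_{k+t}}{\partial\log s_k}\right|\le \frac{GBt}{s_k}\exp\Big(\frac{t(L_b+Bt)}{s_k}\Big). \tag{1}$$

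The original proof, the only one we know of, follows the perturbation of the scale and the perturbation of the direction separately. Each feeds the other, and most of the work goes into controlling that feedback. We avoid the feedback by using a known symmetry of pre-norm networks (Blake et al., 2024) before estimating anything.

**Observation 1.1 (Scale as step size, informal).** *With exact normalization, later readouts cannot distinguish multiplying the state by $\alpha>0$ from dividing every subsequent residual update by $\alpha$.*

Our contributions are:

1. **A proof with one recurrence.** We prove (1) under its original assumptions, with no lemma imported from earlier work (Section 2 and Appendix A).
2. **A stronger bound.** Under those assumptions, the proof reduces the exponent to $(t-1)L_b/s_k$ and the prefactor to $GBt/s_{k+t}$ (Sections 2–3).
3. **Sharpness and scope.** An example with a linear loss shows that these assumptions allow no better leading term than $GBt/s_k$. The proof also covers interacting tokens and multiple sublayers, given the analogous bounds and a lower bound on all token scales (Section 4).

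## 2 MECHANISM: RESCALING THE STATE CHANGES THE STEP SIZE

Equip $\mathbb R^d$ with the inner product $\langle x,y\rangle=d^{-1}\sum_i x_iy_i$, so that $\|\cdot\|$ is the RMS norm. Let $S$ be its unit sphere and let $N(x)=x/\|x\|$. A pre-norm loop with residual update $b:S\to\mathbb R^d$ is the iteration

$$H_{j+1}=H_j+b(N(H_j)). \tag{2}$$

We call $s_j=\|H_j\|$ the scale and $u_j=N(H_j)$ the direction. This is the map $su\mapsto su+b(u)$ studied by Anonymous (2026).

**Definition 1 (Scale gradient).** Fix $k$ with $H_k\ne0$. For $j\ge k$, let $H_j(\delta)$ be the trajectory of (2) started from $e^\delta H_k$, and let $\mathcal L_j(\delta)$ be its loss at loop $j$. Then $\partial\mathcal L_j/\partial\log s_k$ is the derivative of $\mathcal L_j(\delta)$ at $\delta=0$.

This derivative may fail to exist when $b$ is only Lipschitz. In that case our upper bounds still hold for $\limsup_{\delta\to0}|\mathcal L_j(\delta)-\mathcal L_j(0)|/|\delta|$.

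**Lemma 1 (Rescaling: a larger state takes smaller steps; cf. Blake et al., 2024, Appendix F).** As long as the trajectory avoids zero, $X_j(\delta)=e^{-\delta}H_j(\delta)$ has the same direction as $H_j(\delta)$ and satisfies

$$X_k=H_k,\qquad X_{j+1}=X_j+e^{-\delta}\,b(N(X_j)). \tag{3}$$

To see this, multiply (2) by $e^{-\delta}$. In (3) the starting point no longer depends on $\delta$.

**Theorem 2 (Later losses depend weakly on a large scale).** Let $H_k\neq0$, and suppose that:

- (i) for $j>k$, the loss depends only on direction: $\mathcal L_j=\ell_j(u_j)$;
- (ii) $\|b(u)\|\le B$ and $\|b(u)-b(u')\|\le L_b\|u-u'\|$ for all $u,u'\in S$;
- (iii) each $\ell_j$ is differentiable, with $|D\ell_j(u)[h]|\le G\|h\|$ whenever $u\in S$ and $h\perp u$;
- (iv) the unperturbed trajectory has $s_k\le s_{k+1}\le\cdots$.

Then for every $t\ge1$,

$$\left|\frac{\partial \mathcal L_{k+t}}{\partial\log s_k}\right|\le \frac{GBt}{s_{k+t}}\Big(1+\frac{L_b}{s_k}\Big)^{t-1}. \tag{4}$$

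In particular, (1) holds. The left side is at most $eGBt/s_k$ when $s_k\ge(t-1)L_b$, and hence under the original condition $s_k\ge t(L_b+Bt)$.

The sensitivity of $X_j$ to $\delta$ starts at zero. Each loop multiplies it by at most $1+L_b/s_k$ and adds at most $B$. The readout then contributes a factor of at most $G/s_{k+t}$. Appendix A gives the complete proof.

## 3 ONE RECURRENCE REPLACES TWO

**The original argument.** Anonymous (2026, Appendix A) tracks $\sigma_j=|\partial_\delta\log s_j|$ and $\varepsilon_j=\|\partial_\delta u_j\|$. Differentiating the update and using a cancellation in the tangent projection at $u_{j+1}$ gives

$$\varepsilon_{j+1}\le a\sigma_j+M\varepsilon_j,\qquad \sigma_{j+1}\le\sigma_j+M\varepsilon_j,$$

where $a=B/s_k$ and $M=1+L_b/s_k$. The proof then chooses a horizon-dependent rate $\lambda=M(1+at)$ and verifies $\sigma_{k+n}\le\lambda^n$ and $\varepsilon_{k+n}\le an\lambda^n$ together by induction.

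**What the symmetry removes.** The perturbation $\partial_\delta H_k=H_k$ has size $s_k$, so that argument must keep showing that little of a large perturbation becomes visible. Passing to $X_j$ removes the large part at the outset. What remains is a single sensitivity $v_j$ with

$$v_k=0,\qquad v_{j+1}\le Mv_j+B.$$

The split into two sensitivities, the projection cancellation, the choice of $\lambda$, and the simultaneous induction are all unnecessary. We also never differentiate $b$. The term $Bt^2/s_k$ in (1) comes from the factor $(1+at)^t$ in $\lambda^t$, which explains its absence from (4).

## 4 SHARPNESS AND TRANSFORMER STACKS

Neither statement in this section is needed for Theorem 2. Both are proved in Appendix B.

**Proposition 3 (The leading term cannot be lowered).** Let $d\ge2$, $t\ge1$, $L_b\geq 0$, and $B,G,s_k>0$. There are a constant update and a linear loss satisfying (i)–(iv) for which

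$$\left|\frac{\partial \mathcal L_{k+t}}{\partial\log s_k}\right|=\frac{GBt}{s_k}\cdot\frac{1}{1+(Bt/s_k)^2}.$$

Together with (4), this shows that the worst case under (i)–(iv) is asymptotic to $GBt/s_k$ as $s_k\to\infty$ with the other parameters fixed.

**Several tokens and sublayers.** For a state in $(\mathbb R^d)^n$, let $\|\cdot\|$ be the largest token RMS norm, and let $N$ act on each token separately. Consider $H_{j+1}=H_j+b_j(N(H_j))$, where $j$ now counts sublayers and $b_j$ may mix tokens.

**Proposition 4 (The bound extends to stacks).** In this norm, suppose that every $b_j$ is bounded by $B$ and is $L_b$-Lipschitz on $S^n$. Let $\ell:S^n\to\mathbb R$ be differentiable with derivative of norm at most $G$. Suppose also that every token of $H_k,\dots,H_{k+t}$ has scale at least $m>0$. If any fixed set of tokens of $H_k$ is multiplied by $e^\delta$, then

$$\left|\frac{d}{d\delta}\,\ell\big(N(H_{k+t}(\delta))\big)\Big|_{\delta=0}\right|\le\frac{GBt}{m}\Big(1+\frac{L_b}{m}\Big)^{t-1}.$$

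## 5 RELATED WORK

**Gradients on scale.** Kanavalau et al. (2026, Proposition 4.1) show that an exactly scale-invariant final normalizer removes the immediate radial gradient. For later loops, Sharma & Vu (2026) offer $Ct/s_k$ as an explanatory estimate, reasoning that scale mainly changes the size of later angular steps. Our proof can be read as an exact version of that intuition. Assumptions (i)–(iv) and the rigorous bound (1) are due to Anonymous (2026).

**Scale symmetry.** The symmetry in Lemma 1 is not new. Blake et al. (2024) use it to rescale the residual stream of a pre-norm network without changing its output, and Everett (2026) discusses a related branch-scale symmetry. Karagodin et al. (2025) show that token magnitude sets the speed of directional motion in continuous-time pre-norm dynamics. In optimization, the norm of a scale-invariant weight similarly determines an effective learning rate (van Laarhoven, 2017). Our contribution is to use this symmetry to shorten the proof of (1) and strengthen it.

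**Perturbation bounds.** The inverse dependence of a normalizer's derivative on its input norm is standard (Xiong et al., 2020), and the original proof uses it too. Our geometric sum is the usual discrete Grönwall step in the error analysis of Euler's method (Hairer et al., 1993).

## 6 LIMITATIONS

Like (1), our bounds treat normalization as exact and omit its numerical epsilon. They can be weak when $tL_b$ is large compared with the scale, and we have not estimated their constants for trained networks. Proposition 3 establishes sharpness within (i)–(iv), not for cross-entropy specifically. All results concern a fixed network, so they do not imply that training makes the norm grow.

## 7 CONCLUSION

Under exact normalization, the scale of a pre-norm state affects later predictions only as an inverse step size. With the perturbation placed in the step size, the later-loop gradient bound follows from a single scalar recurrence, under the original assumptions and with a smaller exponent.

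## A PROOF DETAILS FOR SECTION 2

**Calculus facts.** The *speed* of a path $x(\delta)$ is $\limsup_{\delta\to0}\|x(\delta)-x(0)\|/|\delta|$, which equals $\|x'(0)\|$ when that derivative exists. Speed obeys the triangle inequality. Applying a map multiplies a finite speed by at most $C$ if the map is $C$-Lipschitz, or if it has a derivative of norm at most $C$ at $x(0)$.

For $s>0$ and $u\in S$, we have $DN(su)[h]=(h-\langle h,u\rangle u)/s$. This vector is orthogonal to $u$ and has norm at most $\|h\|/s$.

**Rescaling lemma.** Since $N$ ignores positive factors, $N(X_j)=N(H_j(\delta))$. Hence

$$X_{j+1}=e^{-\delta}\big(H_j(\delta)+b(N(H_j(\delta)))\big)=X_j+e^{-\delta}b(N(X_j)).$$

Also $X_k=e^{-\delta}e^\delta H_k=H_k$, which proves Lemma 1. ∎

**Gradient bound.** By (iv) and continuity, $X_k,\dots,X_{k+t}$ are defined and nonzero for small $\delta$, and $X_j(0)=H_j$. Let $v_j$ be the speed of $X_j$, so that $v_k=0$. Write (3) as

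$$X_{j+1}=X_j+b(N(X_j))+(e^{-\delta}-1)\,b(N(X_j)).$$

By (ii) and the bound on $DN$, the three terms have speeds at most $v_j$, $L_bv_j/s_j$, and $B$. Since $s_j\ge s_k$,

$$v_{j+1}\le\Big(1+\frac{L_b}{s_k}\Big)v_j+B,\qquad\text{so}\qquad v_{k+t}\le B\sum_{i=0}^{t-1}\Big(1+\frac{L_b}{s_k}\Big)^i\le Bt\Big(1+\frac{L_b}{s_k}\Big)^{t-1}.$$

By (i) and Lemma 1, $\mathcal L_{k+t}(\delta)=(\ell_{k+t}\circ N)(X_{k+t})$. By (iii), the derivative of $\ell_{k+t}\circ N$ at $H_{k+t}$ has norm at most $G/s_{k+t}$. The loss therefore has speed at most $Gv_{k+t}/s_{k+t}$, which gives (4). The remaining claims of Theorem 2 follow from $s_{k+t}\ge s_k$ and $1+x\le e^x$. ∎

## B PROOF DETAILS FOR SECTION 4

**Sharpness.** Choose orthogonal $u,w\in S$, and set $H_k=s_ku$ and $b\equiv Bw$. Then (ii) holds, and $s_{k+i}^2=s_k^2+i^2B^2$ gives (iv). The state $H_{k+t}(\delta)=e^\delta s_ku+tBw$ makes the angle

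$$\theta(\delta)=\arctan(e^{-\delta}Bt/s_k)$$

with $u$. Put $z=-\sin\theta(0)\,u+\cos\theta(0)\,w$ and $\ell_j(y)=G\langle y,z\rangle$ for all $j>k$. These losses satisfy (i) and (iii), and $\mathcal L_{k+t}(\delta)=G\sin(\theta(\delta)-\theta(0))$. Its derivative at zero is

$$G\theta'(0)=-\frac{GBt/s_k}{1+(Bt/s_k)^2},$$

which proves Proposition 3. ∎

**Stacks.** Let $R_\delta$ multiply the chosen tokens by $e^\delta$ and leave the others fixed. Set $X_j=R_{-\delta}H_j(\delta)$. By continuity, no token vanishes for small $\delta$. Since $N\circ R_{-\delta}=N$, we have $X_k=H_k$ and

$$X_{j+1}=X_j+b_j(N(X_j))+(R_{-\delta}-I)\,b_j(N(X_j)).$$

The operator $R_{-\delta}-I$ has norm at most $|e^{-\delta}-1|$. The derivative $DN(H_j)$ acts token by token, so its norm is at most $1/m$. The speeds of the $X_j$ thus satisfy $v_k=0$ and $v_{j+1}\le(1+L_b/m)v_j+B$, whence $v_{k+t}\le Bt(1+L_b/m)^{t-1}$. The loss $\ell(N(X_{k+t}))$ has speed at most $Gv_{k+t}/m$, which proves Proposition 4. ∎
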